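# ALMOST OPTIMAL ORACLES FOR MULTITERMINAL CUT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Hassin showed that the $O(n^{2k})$ problems of separating $k$ given pairs of $n$ elements by a cheapest cut have only $O(n^k)$ distinct values, whatever the costs of the cuts. We prove that these values can be kept in almost that little space and still be retrieved quickly. For fixed $k$ and $\varepsilon>0$, and for every cost function, there is a data structure of $O(n^{k+\varepsilon})$ words that returns the exact value of any of the problems in time $O(n^\varepsilon)$. The same holds for multicuts with $k$ pairs, and, with space $O(n^{k-1+\varepsilon})$, for multiway cuts and group cuts with $k$ terminals. For arbitrary costs the space exponents are best possible up to $\varepsilon$. These results follow from a theorem on families of problems whose feasibility relation is given by a sparse integer matrix. The theorem gives no polynomial bound on preprocessing time. A variant that also stores the optimal cuts can be built in polynomial time once the problems have been solved.

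**1. Introduction.** The tree of Gomory and Hu (1961) serves two purposes. It shows that the minimum cut problems of an undirected network have at most $n-1$ distinct values, and it is a linear size structure from which each value is easily read. Both properties persist when cuts have arbitrary costs (Hassin 1988, Cheng and Hu 1991).

Hassin (1988) extended the first property to many terminals. He bounded the number of distinct values by the rank of the matrix that records which solutions are feasible for which problems. This gives $O(n^k)$ values for separating $k$ pairs, and $O(n^{k-1})$ values for separating $k$ terminals from each other. A maximum weight basis of the matrix determines all the values, and it can be found by solving few of the problems (Hassin 1990).

The second property does not follow, since reading one value from such a basis requires solving a linear system as large as the basis. The compact representations of Hartvigsen (2001) likewise answer a query in time polynomial in the rank. Chitnis, Kamma and Krauthgamer (2016) gave tight counts for group cuts, multiway cuts and multicuts, and proposed the study of small data structures for them. Fast retrieval is easy if one gives up most of the saving. For $k$ pairs, one tree for each choice of the first $k-1$ pairs takes space $O(n^{2k-1})$. We know of no published bound with a smaller exponent for general $k$ and subpolynomial query time. For two pairs in a network, the structures of Baswana and Pandey (2022) and Bhanja, Parter and Petruschka (2026) address the narrower question of whether some minimum cut for one pair also separates the other.

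In this paper we show that the two properties can be had together, up to a factor $n^\varepsilon$, for any fixed number of terminals and any costs. The general theorem is in §2, and §3 applies it to cuts. It rests on a fact about chains of subspaces defined by sparse real equations, proved in §4. Hassin worked over the binary field, whereas our proof needs the real field. In §5 we also note a counterexample to the conjecture that closes his paper.

**2. Sparse solution matrices.** Let $X$ be a finite set of solutions, each with a cost. Let $Q$ be a finite set of problems, each with its own feasible subset of $X$. An *$(s,N)$-representation* assigns to each problem $q$ a row $r_q\in\mathbb Z^N$ with at most $s$ nonzero entries, and to each solution $x$ a vector $y_x\in\mathbb R^N$, so that

$$x\text{ is feasible for }q\iff r_q\cdot y_x\ne0 .$$

Let $m\ge 2$ bound both $|Q|$ and the absolute values of the entries of the rows.

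We may assume that every problem is feasible. Otherwise add a most expensive dummy solution and a column that is 1 in every row. The vector of the dummy is the new unit vector, and all other solutions are 0 in the new column. This raises $s$ by one.

Order $X$ by cost, breaking ties arbitrarily. The *optimum* of $q$ is its first feasible solution. Number the distinct optima $1,2,\dots$ in this order, and let the *level* $\ell(q)$ be the number of the optimum of $q$. The following is Hassin's basic observation, stated over the reals.

LEMMA 2.1. *If $r_q$ is a linear combination of the rows $r_{q'}$, $q'\in Q'$, then $\ell(q)\ge\min\{\ell(q')\mid q'\in Q'\}$. There are at most $N$ levels.*

PROOF. If $x$ is the optimum of $q$, then $r_{q'}\cdot y_x\neq0$ for some $q'\in Q'$. So $x$ is feasible for $q'$, and $\ell(q')\le\ell(q)$. It follows that rows of pairwise distinct levels are independent. ∎

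Call a system of rows *$s$-partite* if its columns are divided into $s$ classes, and each row $q$ has one designated column $e_j(q)$ in class $j$ and vanishes outside these $s$ columns. A designated entry may be zero. Any representation becomes $s$-partite if we make $s$ copies of each column, and of the corresponding entry of each $y_x$, and move the $j$th nonzero entry of each row to the $j$th copy. We may assume $s\ge2$, and we identify problems with their rows.

A *layering* of a set $H$ of rows is a sequence $L_1,\dots,L_p$ of disjoint subsets of $H$, which need not cover $H$. It defines subspaces

$$W_a=\{y\mid r_q\cdot y=0\text{ for all }q\in L_a\cup\dots\cup L_p\},\qquad a=1,\dots,p+1 .$$

They increase with $a$, and $W_{p+1}$ is the whole space. Let $v_a$ be the least level in $L_a\cup\dots\cup L_p$. A row $q\in L_a$ is *settled* if $\ell(q)=v_a$. For a set $E$ of columns, $\mathbb R^E$ denotes the vectors supported on $E$.

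THEOREM 2.2. *Fix $s\ge2$ and $0<\varepsilon\le1$, and let $m$ be sufficiently large. Let $H$ be a nonempty $s$-partite system of at most $m$ real rows, and let $\ell:H\to\{1,\dots,m\}$ be arbitrary. Then there are a layering of $H$ and sets of columns $E_1,\dots,E_p$ such that*

(a) *at least $m^{-\varepsilon}|H|$ rows are settled;*

(b) *$W_{a+1}=W_a+(W_{a+1}\cap\mathbb R^{E_a})$ for $a=1,\dots,p$;*

(c) *each column belongs to at most $m^\varepsilon$ of the sets $E_a$.*

The proof is in §4. We now deduce the main result. A word holds $O(\log(m+N))$ bits or one cost, and a query presents a problem by the nonzero entries of its row.

THEOREM 2.3. *Fix $s$ and $\varepsilon>0$. For every family with an $(s,N)$-representation and every cost function, there is a deterministic data structure of $O(Nm^\varepsilon)$ words that returns the level and the optimal value of any problem in time $O(m^\varepsilon)$.*

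PROOF. We may assume that $\varepsilon\le1$ and that $m$ is large. Apply Theorem 2.2 with $\varepsilon/3$ to all the rows, remove the settled rows, and repeat. After $O(m^{\varepsilon/3}\log m)$ rounds every row has been settled.

In each round choose integer vectors

$$z_0\in W_1,\qquad z_a\in W_{a+1}\cap\mathbb R^{E_a}\quad(a=1,\dots,p).$$

Choose them so that a row of $Q$ is orthogonal to one of these vectors only if it is orthogonal to the whole subspace from which the vector was taken. By Cramer's rule each subspace has an integer basis whose entries have $(m+N)^{O(1)}$ bits. Some combination of this basis with coefficients in $\{0,\dots,m\}$ avoids the at most $m$ forbidden hyperplanes.

The product of all nonzero numbers $r_q\cdot z_a$, over all rounds, then has $(m+N)^{O(1)}$ bits. Hence some prime with $O(\log(m+N))$ bits divides none of them. We store the vectors modulo this prime, which preserves every test $r_q\cdot z_a=0$.

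For each round store $z_0$ in full. At each column $e$ store the triples $(a,z_a(e),v_a)$ with $e\in E_a$, sorted by $a$. By (c), a round takes $O(Nm^{\varepsilon/3})$ words. One further table gives the cost of each of the at most $N$ levels.

Given $q$, treat each round as follows. If $r_q\cdot z_0\neq0$, skip the round. Otherwise merge the lists at the $s$ columns of $q$, find the least $a$ with $r_q\cdot z_a\ne0$, and report $v_a$. Such an $a$ exists by (b), since $r_q\ne0$. A round takes time $O(m^{\varepsilon/3})$. The answer is the largest reported level.

If $v_a$ is reported, then $r_q$ is orthogonal to $z_0,\dots,z_{a-1}$, and so to $W_a$ by (b). Thus $r_q$ is spanned by the rows in $L_a\cup\dots\cup L_p$, and Lemma 2.1 gives $v_a\le\ell(q)$. Now consider the round in which $q$ is settled, say in $L_b$. There $r_q$ is orthogonal to $W_b$, so the round reports some $v_a$ with $a\ge b$, and $v_a\ge v_b=\ell(q)$. The answer is therefore $\ell(q)$. ∎

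COROLLARY 2.4. *Under the same assumptions, each column can be given a list of $O(m^\varepsilon)$ solutions so that the optimum of every problem $q$ is listed at some column in the support of $r_q$. Given the rows and their levels, such lists can be found in polynomial time.*

PROOF. At each column list the optima numbered $v_a$ in the triples stored at its copies. In the round that settles $q$, the reported triple occurs at a column where $r_q$ is nonzero. This proves existence.

To find such lists, minimize $\tau$ over $\xi\ge0$ subject to

$$\sum_{e\in\operatorname{supp}r_q}\xi(e,\ell(q))\ge1\quad\text{for all }q,\qquad \sum_l\xi(e,l)\le\tau\quad\text{for all }e.$$

The minimum is $O(m^\varepsilon)$. List optimum $l$ at $e$ whenever $\xi(e,l)\ge1/s$. Every problem is served, and no list is longer than $s\tau$. ∎

**3. Multiterminal cut problems.** The solutions are now partitions of $\{1,\dots,n\}$, with arbitrary costs. Each of the following families contains one problem for every choice of terminals.

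| Family | Terminals | Feasible solutions | $d$ |
|---|---|---|---|
| $k$-pair cut | pairs $\{u_i,u_i'\}$, $i\le k$ | bipartitions separating every pair | $k$ |
| multicut | pairs $\{u_i,u_i'\}$, $i\le k$ | partitions separating every pair | $k$ |
| $k$-cut (multiway cut) | $t_1,\dots,t_k$ | partitions into $k$ parts, one terminal in each | $k-1$ |
| group cut | disjoint nonempty sets $A,B$ with $k$ elements in all | bipartitions with $A$ on one side and $B$ on the other | $k-1$ |

THEOREM 3.1. *Fix $k$ and $\varepsilon>0$. For each of the four families and every cost function, there is a deterministic data structure of $O(n^{d+\varepsilon})$ words that, given the terminals, returns the optimal value or reports infeasibility in time $O(n^\varepsilon)$.*

PROOF. We use the polynomial description of feasibility, as in Einstein and Hassin (2005) and Chitnis, Kamma and Krauthgamer (2016). Number the parts of a partition $0,1,\dots$, and let $\phi(u)$ be the number of the part containing $u$.

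(i) A partition separates all $k$ pairs exactly when

$$\prod_{i=1}^k\bigl(\phi(u_i)-\phi(u_i')\bigr)\ne0 .$$

The product is a signed sum of $2^k$ monomials of degree $k$. Take the monomials as columns, and their values at a partition $x$ as $y_x$. This represents the first two families with $s=2^k$ and $N\le n^k$.

(ii) The terminals $t_1,\dots,t_k$ lie in distinct parts exactly when the Vandermonde determinant of $\phi(t_1),\dots,\phi(t_k)$ is nonzero. Expansion along its column of ones gives a signed sum of $k$ minors, each a function of $k-1$ terminals. So $s=k$ and $N\le n^{k-1}$.

(iii) A bipartition is feasible for $(A,B)$ exactly when

$$\prod_{u\in A}\phi(u)\prod_{u\in B}(1-\phi(u))-(-1)^k\prod_{u\in A}(1-\phi(u))\prod_{u\in B}\phi(u)\ne0,$$

since the two products are never both nonzero. The terms of degree $k$ cancel. So $s\le2^k$ and $N=O(n^{k-1})$.

In all cases $m=O(n^{2k})$, and a row is computed from the terminals in constant time. Apply Theorem 2.3 with $\varepsilon/(2k)$. ∎

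For arbitrary costs, $\Omega(n^d\log n)$ bits are necessary, even for integer costs of $O(\log n)$ bits. Each family has a cost function with $\Omega(n^d)$ distinct optima (Hassin 1988; Chitnis, Kamma and Krauthgamer 2016). Give the $l$th optimum any integer cost in $[ln,(l+1)n)$, and give all other solutions a larger cost. No optimum changes, so the answers determine $\Omega(n^d)$ independent choices among $n$ numbers. This lower bound does not apply to the cut capacities of an $n$-node network, which are described by $O(n^2)$ numbers.

COROLLARY 3.2. *Fix $k$ and $0<\varepsilon\le1$. Given the optima of all the problems in one of the four families, in their order, one can build in polynomial time a structure of $O(n^{d+1})$ words that returns the optimal value and a pointer to an optimal partition in time $O(n^\varepsilon)$.*

PROOF. Store the $O(n^d)$ optima as arrays, together with the lists of Corollary 2.4. Test each partition in the lists of the query for feasibility, in constant time, and return the cheapest feasible one. ∎

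**4. Layerings of sparse systems.** We prove Theorem 2.2. The plan is to multiply row $q$ by $\omega^{\ell(q)}$ and let $\omega\to\infty$, so that the column space splits into layers. For each set of column classes we count the directions of the limit space that do not come from a smaller set of classes. After discarding some rows and lowering the weights of some others, each connected block of rows will have few such directions.

Several tools are borrowed. Scaling real vectors to bound a dimension goes back to Forster (2002) and Barak, Dvir, Wigderson and Yehudayoff (2011). Lemma 4.1 resembles the Weinberg–van Winter expansion of many-body theory (Reed and Simon 1978, §XIII.5). Lemma 4.2 adapts the connection between small-set expansion and large eigenvalues due to Arora, Barak and Steurer (2015). Lowering a few weights to flatten the diagonal of a projection is an idea of Cohen et al. (2015). We prove the versions that we need.

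For a matrix $M$, let $\nu(M,\lambda)$ be the number of its singular values that exceed $\lambda$. Thus $\nu(M,\lambda)\le b$ if and only if $\|Mf\|\le\lambda\|f\|$ on some subspace of codimension at most $b$. Put $C=2s\,16^s$.

The letters $I,J,K$ denote subsets of $\{1,\dots,s\}$. A *split* of $K$ is an ordered pair $(J,I)$ of proper subsets of $K$ whose union is $K$. There are fewer than $4^s$ splits in all.

Given subspaces $S_1,\dots,S_s$ of a Euclidean space, let $S_J=\sum_{j\in J}S_j$. Let $\Pi_J$ be the orthogonal projection on $S_J$, with $\Pi_\emptyset=0$. Define

$$Z_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\Pi_I,\qquad\text{so that}\qquad \Pi_J=\sum_{I\subseteq J}Z_I .\tag{1}$$

Each $Z_J$ is symmetric, has norm at most $2^s$, and has its range in $S_J$.

LEMMA 4.1. *Let $|K|\ge2$ and $\lambda\le1/C$. If $\nu(Z_JZ_I,\lambda)\le b$ for every split $(J,I)$ of $K$, then $\nu(Z_K,C\lambda)\le Cb$.*

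PROOF. Fix $j\in K$. For every $K'\subseteq K$ we have $\Pi_{K'}\Pi_{K'\setminus j}=\Pi_{K'\setminus j}$. Substituting (1) and applying Möbius inversion in $K'$ gives

$$\sum_{J\cup I=K',\ j\notin I}Z_JZ_I=\begin{cases}Z_{K'}&\text{if }j\notin K',\\ 0&\text{if }j\in K'.\end{cases}$$

Let $\Psi=\sum_{J\subsetneq K}Z_J$. Summing the last identity over $K'\subsetneq K$, we obtain

$$\Psi\,\Pi_{K\setminus j}=\Pi_{K\setminus j}+\sum_{(J,I):\,j\notin I}Z_JZ_I,\tag{2}$$

where the sum is over splits of $K$.

For $f\in S_K$, write $f=\sum_{j\in K}f_j$ with $f_j\in S_{K\setminus j}$ and with $\sigma=(\sum_j\|f_j\|^2)^{1/2}$ least possible. The $f_j$ depend linearly on $f$. So on a subspace of $S_K$ of codimension at most $s4^sb$, we have $\|Z_JZ_If_j\|\le\lambda\sigma$ for all $j$ and all splits. By (2),

$$f=\sum_{J\subsetneq K}Z_Jf-\sum_{j\in K}\ \sum_{(J,I):\,j\notin I}Z_JZ_If_j .\tag{3}$$

Every term on the right lies in some $S_J$ with $J\subsetneq K$. Thus (3) is another decomposition of $f$ of the permitted kind. On our subspace, minimality gives $\sigma\le4^s\|f\|+s4^s\lambda\sigma$, and hence $\sigma\le2\cdot4^s\|f\|$. Using (3) again,

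$$\|Z_Kf\|=\|f-\Psi f\|\le s4^s\lambda\sigma\le C\lambda\|f\| .$$

Since $Z_K$ vanishes on $S_K^\perp$, the lemma follows. ∎

Define constants $\theta_1<\dots<\theta_s$ and $t_i$ by

$$\theta_s=\varepsilon/2^{s+3},\qquad\theta_{i-1}=\theta_i^3/40,\qquad t_i=\lceil3/\theta_i^2\rceil\le4/\theta_i^2 .$$

For nonempty $J$, the *$J$-components* of a set of rows are the connected components of the graph that joins $q$ and $q'$ when $e_j(q)=e_j(q')$ for some $j\in J$.

LEMMA 4.2. *For large $m$ there are $H_1\subseteq H_0\subseteq H$, with $|H_0|\ge m^{-\varepsilon/8}|H|$ and $|H_1|\ge|H_0|/2$, that have the following property. Call the $J$-components of $H_0$ the $J$-blocks. For $q,q'\in H_1$ put $T_J(q,q')=1/|c|$ if both lie in the $J$-block $c$, and $T_J(q,q')=0$ if they lie in different $J$-blocks. Then for every $K$ of size $i\ge2$, every split $(J,I)$ of $K$ and every $K$-block $B$, the restrictions to $B\cap H_1$ satisfy*

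$$\operatorname{tr}\,(T_JT_I)^{t_i}\le m^{2\theta_i}.$$

PROOF. When $K$ is under discussion we write $\theta=\theta_{|K|}$ and $t=t_{|K|}$.

1. We first choose $H_0$. For each $K$ with $|K|\ge2$, maintain an upper bound $R_K$ on the sizes of the $K$-components of the current set. Start with the set $H$ and with $R_K=m$. Suppose that some subset, containing at least a fraction $m^{-\theta^2}$ of the current set, has all its $K$-components of size at most $m^{-\theta}R_K$. Then pass to this subset and divide $R_K$ by $m^\theta$. The other bounds remain valid.

The set stays nonempty, so $R_K\ge1$, and each $K$ is used at most $1/\theta$ times. The final set $H_0$ therefore has size at least $m^{-2^s\theta_s}|H|=m^{-\varepsilon/8}|H|$.

2. We next choose $H_1$. For a split $(J,I)$ of $K$, form a bipartite multigraph whose vertices are the $J$-blocks and the $I$-blocks. Each row is an edge joining its two blocks. Give a vertex $c$ the weight $|c|$, which bounds its degree, and let $\rho(Y)$ be the weight of a vertex set $Y$. Put

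$$R=m^{-\theta}R_K,\qquad\kappa=2\cdot4^s m^{-\theta^2}.$$

While some nonempty $Y$ with $\rho(Y)\le R$ spans at least $\kappa\rho(Y)$ edges, mark those edges and delete all edges incident with $Y$.

Edges marked at different steps share no vertex. Since $K=J\cup I$, the $K$-components of the marked set have size at most $R$. Because step 1 has stopped, fewer than $m^{-\theta^2}|H_0|$ edges are marked. The number deleted is at most $1/\kappa$ times the number marked, and so is less than $|H_0|/(2\cdot4^s)$.

Do this for all splits in turn, and let $H_1$ be the set of remaining rows. Then $|H_1|\ge|H_0|/2$.

3. Fix $K$, a split, and a $K$-block $B$. On the vertices contained in $B$, define a symmetric matrix $A$ by letting $A(c,c')$ be the number of remaining edges between $c$ and $c'$, divided by $\sqrt{|c||c'|}$. Degrees are at most weights, so $\|A\|\le1$.

Let $\rho(Y)\le R$. By step 2, every nonempty subset of $Y$ has a vertex $c$ whose degree in that subset is at most $2\kappa|c|$. So $Y$ can be ordered with each $c$ having at most $2\kappa|c|$ edges to later vertices. For $f$ supported on $Y$, the Cauchy–Schwarz inequality over the edges $cc'$, with $c$ earlier, gives

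$$|\langle f,Af\rangle|\le2\Bigl(\sum\frac{f(c)^2}{|c|}\Bigr)^{1/2}\Bigl(\sum\frac{f(c')^2}{|c'|}\Bigr)^{1/2}\le2\sqrt{2\kappa}\,\|f\|^2 .$$

For large $m$, the submatrix of $A$ on $Y$ thus has norm at most $\eta=m^{-\theta^2/3}\le1/2$.

4. Define the *mass* of a vector $f\ge0$ as $\sum_c\sqrt{|c|}\,f(c)$. Multiplication by $A$ does not increase mass. Suppose $f$ has mass at most $\mu$. Write $f=f'+f''$, where $f'$ keeps the entries with $f(c)>2\mu\sqrt{|c|}/R$. The support of $f'$ has weight at most $R/2$, and $\|f''\|^2\le2\mu^2/R$. Divide $g=Af$ in the same way. By step 3,

$$\|g\|^2=\langle g',Af'\rangle+\langle g',Af''\rangle+\langle g'',g\rangle\le\|g\|\bigl(\eta\|f\|+3\mu/\sqrt R\bigr).$$

Start from the unit vector $\mathbf 1_c$, whose mass is $\sqrt{|c|}$, and iterate. Since $\eta^t\le1/m$, we get $\|A^t\mathbf 1_c\|\le1/m+6\sqrt{|c|/R}$. There are at most $2m$ vertices, and their total weight is $2|B|\le2R_K$. Hence, for large $m$,

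$$\operatorname{tr}A^{2t}=\sum_c\|A^t\mathbf 1_c\|^2\le4/m+144\,m^\theta\le m^{2\theta}.$$

Finally, $\operatorname{tr}(T_JT_I)^t=\frac12\operatorname{tr}A^{2t}$, as both sides sum the same weights over closed walks of length $2t$ that start at a $J$-block. ∎

The next lemma describes the limit of a subspace under extreme scaling. Consider a sequence of positive weight vectors $w$ on a finite set, such that every ratio $w(q)/w(q')$ converges in $[0,\infty]$. Put $q$ and $q'$ in the same *layer* if their limit ratio is positive and finite. Order the layers from lightest to heaviest. Fix a representative $q_a$ of each layer $L_a$, and let $u(q)=\lim w(q)/w(q_a)$ for $q\in L_a$. An *upper set* is a union of layers that contains, with each layer, all heavier ones.

LEMMA 4.3. *For any subspace $S$, the projections on $\operatorname{diag}(w)S$ converge to the projection on*

$$\bar S=\bigoplus_a\bigl\{(u(q)f(q))_{q\in L_a}\ \big|\ f\in S,\ f=0\text{ on all layers heavier than }L_a\bigr\}.$$

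*Restriction to an upper set commutes with this limit.*

PROOF. For $f$ as in the $a$th summand, $\operatorname{diag}(w)f/w(q_a)$ tends to the displayed vector, extended by zeros. The summands are isomorphic to the successive quotients of a filtration of $S$, so their dimensions add up to $\dim S$. Thus suitable bases of $\operatorname{diag}(w)S$ converge to a basis of $\bar S$, and the projections converge. The summand of a layer depends only on that layer and the heavier ones, which gives the last assertion. ∎

PROOF OF THEOREM 2.2. Take $H_0$, $H_1$ and the blocks from Lemma 4.2. Let $V_j\subseteq\mathbb R^{H_1}$ be the span of the columns of class $j$. For positive weights $w$ on $H_1$, form $\Pi_J$ and $Z_J$ from the subspaces $S_j=\operatorname{diag}(w)V_j$. These matrices depend continuously on $w$. They are block diagonal with respect to the $J$-blocks, since each column of a class in $J$ meets at most one $J$-block.

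Put $\lambda_s=1/2$ and $\lambda_{i-1}=\lambda_i/C^2$. Choose continuous functions $g_i:\mathbb R\to[0,1]$ with $g_i(z)=0$ for $|z|\le\lambda_i$ and $g_i(z)=1$ for $|z|\ge2\lambda_i$. For $|J|=i\ge1$ let $G_J=g_i(Z_J)$. Then

$$\|Z_J-Z_JG_J\|\le2\lambda_i .\tag{4}$$

Writing $c_J(q)$ for the $J$-block of $q$, define the *loads*

$$h_i(q)=m^{-5\theta_i}\max_{|J|=i}\ |c_J(q)|\cdot(G_J^2)(q,q).$$

1. *Choice of weights.* For $1\le i\le s-1$ put $M_i=2^{s-1-i}m$. For $0\le i\le s-1$ put $D_i=\sum_{j>i}M_j$. Thus $M_i=m+D_i$ and $D_{s-1}=0$. Given $\omega>1$ and numbers $x_i(q)\in[0,M_i]$, set

$$w(q)=\omega^{\ell(q)-x_1(q)-\dots-x_{s-1}(q)} .$$

Map each $x_i(q)$ to the point of $[0,M_i]$ nearest to $x_i(q)+h_i(q)-1$. This is a continuous map of a box into itself, so it has a fixed point by Brouwer's theorem. At a fixed point,

$$x_i(q)>0\ \Rightarrow\ h_i(q)\ge1,\qquad x_i(q)<M_i\ \Rightarrow\ h_i(q)\le1 .\tag{5}$$

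Take fixed points along a sequence $\omega\to\infty$. Pass to a subsequence on which all $x_i(q)$ converge, all weight ratios converge in $[0,\infty]$, and the truth of each premise in (5) is constant. By Lemma 4.3 the matrices $\Pi_J$, $Z_J$, $G_J$ and the loads converge. From now on these symbols denote the limits. The limit matrices are block diagonal with respect to the layers as well, and (4) and the conclusions in (5) still hold.

Let $\delta(q)$ be the limit of the exponent in $w(q)$. It is constant on each layer and nondecreasing from lighter to heavier layers. Hence

$$U_i=\{q\in H_1\mid\delta(q)>-D_i\}$$

is an upper set, and $H_1=U_0\supseteq U_1\supseteq\dots\supseteq U_{s-1}$. If $x_j(q)=M_j$ along the sequence, then $\delta(q)\le m-M_j=-D_j$, so $q\notin U_j$. Therefore (5) gives

$$h_j(q)\le1\qquad\text{for all }q\in U_i\text{ and }1\le j\le i .\tag{6}$$

2. *Few large singular values.* We claim that for $|K|=i\ge1$ and every $K$-block $B$,

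$$\nu\bigl(Z_K|_{B\cap U_{i-1}},\lambda_i\bigr)\le m^{4\theta_i}.\tag{7}$$

For $i=1$ this matrix has rank at most one. Let $i\ge2$, restrict all matrices to $B\cap U_{i-1}$, and let $(J,I)$ be a split of $K$.

The matrix $G_J^2$ is positive semidefinite and block diagonal. By (6), its entries are therefore bounded in absolute value by those of $m^{5\theta_{i-1}}T_J$. The same holds for $I$. By Lemma 4.2,

$$\operatorname{tr}\,(G_J^2G_I^2)^{t_i}\le m^{10\theta_{i-1}t_i}\,m^{2\theta_i}\le m^{3\theta_i}.$$

The left side is the sum of the $2t_i$th powers of the singular values of $G_JG_I$. With $\lambda=\lambda_{i-1}$, it follows that

$$\nu(G_JG_I,\lambda)\le b:=\lambda^{-2t_i}m^{3\theta_i}.$$

By (4), $Z_JZ_I$ differs from $Z_JG_JG_IZ_I$ by at most $2^{s+2}\lambda\le4^s\lambda$ in norm. Hence $\nu(Z_JZ_I,\,2\cdot4^s\lambda)\le b$.

Lemma 4.1 cannot be applied to the limit spaces, because the limit of a sum of subspaces may exceed the sum of their limits. We apply it at finite $\omega$, to the subspaces $\operatorname{diag}(w)V_j$, $j\in K$, restricted to $B\cap U_{i-1}$. By Lemma 4.3, the matrices (1) of these subspaces converge to the restricted limit matrices. Since $2\cdot4^s<C$, for large $\omega$ each product belonging to a split has at most $b$ singular values above $C\lambda$. Also $C\lambda\le1/C$.

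Lemma 4.1 now shows that the matrix belonging to $K$ has at most $Cb$ singular values above $C^2\lambda=\lambda_i$. This bound passes to the limit. For large $m$ we have $Cb\le m^{4\theta_i}$, which proves (7).

3. *Proof of* (a). Call $q\in H_1$ *lowered* if some $x_i(q)$ is positive along the sequence, and let $i$ be the least such index. Then $\delta(q)\ge1-D_{i-1}$, so $q\in U_{i-1}$. By (5), for some $J$ of size $i$,

$$(G_J^2)(q,q)\ge m^{5\theta_i}/|c_J(q)| .$$

By (7), the trace of $G_J^2$ on $c\cap U_{i-1}$ is at most $m^{4\theta_i}$ for every $J$-block $c$. So at most $m^{-\theta_i}|c|$ rows of $c\cap U_{i-1}$ satisfy this inequality. For large $m$, the number of lowered rows is thus at most $2^sm^{-\theta_1}|H_0|\le|H_0|/4$.

Our layering $L_1,\dots,L_p$ consists of the layers in $U_{s-1}$, from lightest to heaviest. A row $q\in H_1$ that is not lowered has $\delta(q)=\ell(q)>0$, so it lies in $U_{s-1}$. Any $q'$ in the same or a heavier layer has

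$$\ell(q')\ge\delta(q')\ge\delta(q)=\ell(q).$$

Thus $q$ is settled. There are at least $|H_0|/4\ge m^{-\varepsilon}|H|$ such rows.

4. *Proof of* (b) *and* (c). Let $\bar S_J$ be the range of the limit projection $\Pi_J$, restricted to $U_{s-1}$. Fix a nonempty $K$ and a $K$-block $B$, and restrict further to $B$. A vector of $\bar S_K$ that is orthogonal to all $\bar S_J$ with $J\subsetneq K$ is fixed by $Z_K$, by (1). So (7) shows that on $B$ the quotient

$$\bar S_K\Big/\sum_{J\subsetneq K}\bar S_J$$

has dimension at most $m^{4\theta_s}$.

All these spaces are direct sums over the layers. We can therefore represent a basis of the quotient by vectors each supported on one layer. By Lemma 4.3, such a vector on $L_a$ has the form $(u(q)\,r_q\cdot y)_{q\in L_a}$, where $y\in W_{a+1}$ uses only columns of the classes in $K$. We may take $y$ to be supported on the columns $e_j(q)$ with $j\in K$ and $q\in B$. Indeed, these are all the columns of those classes that meet $B$, and they meet no other $K$-block. Choose one such $y$ for each basis vector, and give it the label $a$.

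Do this for all $K$ and $B$. Let $E_a$ be the union of the supports of the chosen vectors with label $a$. A column is associated with at most one block for each $K$. Hence it lies in at most $2^sm^{4\theta_s}\le m^\varepsilon$ of the sets $E_a$, which is (c).

By induction on $|K|$, the basis vectors chosen for the subsets of $K$ span $\bar S_K$. Take $K=\{1,\dots,s\}$ and consider the map $y\mapsto(r_q\cdot y)_{q\in L_a}$ on $W_{a+1}$. Its image is spanned by the images of the chosen vectors with label $a$, and its kernel is $W_a$. This is (b). ∎

**5. Concluding remarks.** Theorem 2.3 falls short of the Gomory–Hu tree in two respects. The first is the factor $m^\varepsilon$, and we do not know whether polylogarithmic query time is possible with space $O(Nm^\varepsilon)$. The second is that the proof uses a fixed point and a limit. For integer rows a suitable layering can be found by exhaustive search, but we have no polynomial algorithm for it. Corollaries 2.4 and 3.2 avoid this difficulty by storing the solutions themselves.

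The ranks used here are upper bounds on the number of distinct values, and a given network need not attain them. Hassin (1988, §5) conjectured that the 2-pair problems of an undirected network have exactly $\binom n2$ values whenever distinct cuts have distinct capacities. This fails for the wheel with four rim nodes.

Give its eight edges unit capacity. Two pairs with a common node are separated by the cut around that node, which has capacity at most 4. Of two disjoint pairs, one lies on the rim, and the other contains a rim node adjacent to a member of the first. These two adjacent nodes form a feasible cut of capacity 4. So every optimal value is at most 4.

The wheel has 15 cuts. The four that isolate the hub together with one rim node have capacity 5, and the two that isolate opposite rim nodes have capacity 6. None of these six is ever optimal, and this remains true after a small perturbation that makes all cut capacities distinct. Hence there are at most $9<\binom52$ distinct values.
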